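# The Unavoidable Cost of a Discrete Indexing Set for the Maxima of Some Random Fields

Claude

*Autonomous unpublished manuscript*

When the pinned Brownian sheet, or the field of increments of a Brownian bridge, is maximized over a discrete set, the large deviation probability of the maximum is reduced. For increments on the square grid, Hogan and Siegmund showed that the reduction is by a factor $\nu^2(x)$, where $x^2$ is the normalized mesh. We prove that in $d$ dimensions no set of the same density, chosen in advance, has a factor larger than $\nu_*^d(x)$, where
$$\nu_*(x)=\min_{0<s\le1}\,(2s^2/x^2)^s/\Gamma(1+s).$$
For fixed $x$ and $d\to\infty$ we find the best factor to within $1+o(1)$, and show that a Poisson process attains it. The grid is never optimal for $d\ge2$. In two dimensions the constant $2\rho=1.165\ldots$, which governs the factor for small $x$, can be brought below $1.136$ but not down to $0.938$.

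## 1. Introduction and Summary.

The maximum of a random field is usually computed from finitely many of its values. If the field is as rough as Brownian motion, the computed maximum exceeds a high level much less often than the true one. Hogan and Siegmund [13] evaluated this loss for a square grid. In more than one dimension there are many other ways to place the same number of points. We ask how much of the loss is due to the grid, and how much no arrangement can avoid.

We consider the two statistical problems of [13]. In the first, the one sided Kolmogorov-Smirnov statistic for the uniform law on $[0,1]^d$ converges to the maximum of the pinned Brownian sheet $W$, which has covariance $\prod(t_i\wedge t_i')-\prod t_it_i'$. For $d\ge2$, as $u\to\infty$,
$$P\{\sup W>u\}\sim(4u^2\log2)^{d-1}e^{-2u^2}/(d-1)!.\tag{1.1}$$
For $d=2$ this is Theorem 1 of [13]. For general $d$ see [5], or evaluate the integral in Theorem 2.1 of [3].

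In the second problem one tests for an epidemic change. Let $W_\xi$ be Brownian motion conditioned on $W_\xi(m)=\xi$. Let $u=m\zeta$ and $\xi=m\xi_0$, where $\zeta>0$ and $\xi_0<\zeta$ are fixed. By Theorem 3 of [13], as $m\to\infty$,
$$P\Big\{\sup_{0\le t_1<t_2\le m}[W_\xi(t_2)-W_\xi(t_1)]>u\Big\}\sim2m(2\zeta-\xi_0)(\zeta-\xi_0)e^{-2m\zeta(\zeta-\xi_0)}.\tag{1.2}$$
Put $x_0=2(2\zeta-\xi_0)$ and $\Delta=\zeta/(2\zeta-\xi_0)$.

For either field, the *fraction retained* by a set $L$ is the probability that the maximum over $L$ exceeds $u$, divided by the probability in (1.1) or (1.2). Theorem 2 of [13] says that for the second field the fraction retained by $\mathbb Z^2$ tends to $\nu^2(x_0)$, where
$$\nu(x)=2x^{-2}\exp\Big\{-2\sum_{k\ge1}k^{-1}\Phi(-\tfrac12xk^{1/2})\Big\}.$$
Here $\Phi$ and $\varphi$ denote the standard normal distribution function and density. For small $x$, $\nu(x)=\exp[-\rho x+o(x)]$ with $\rho=0.5826\ldots$. This is the basis of the displacement of the level by $2\rho$ proposed in Section 5 of [13].

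To describe other sets, let $\beta_1,\beta_2,\dots$ be independent two sided Brownian motions in $\mathbb R^3$, let $\mathbf e$ be a unit vector, and put
$$R_i(r)=|\beta_i(r)+r\mathbf e/2|,\qquad R(t)=\sum_{i=1}^dR_i(t_i).$$
A *design* is a stationary point process $\Lambda$ in $\mathbb R^d$, of finite intensity and independent of the $\beta_i$. A *periodic set* is a locally finite set invariant under a multiple of $\mathbb Z^d$. We regard it as a design by translating it uniformly at random. Define
$$H(\Lambda)=E\exp\{-\inf_{t\in\Lambda}R(t)\},\qquad H_d(\kappa)=\sup\{H(\Lambda):\Lambda\text{ has intensity at most }\kappa\}.$$
For a design of unit intensity let $\nu_\Lambda(x)=H(x^2\Lambda)$. The best possible factor is $\bar\nu_d(x)=H_d(x^{-2d})$. We write $\Pi$ for the Poisson process of unit intensity.

Our first result connects these quantities with the two fields.

**Theorem 1.** (a) For the field (1.2), the fraction retained by a periodic set $\Lambda\subset\mathbb R^2$ of density one tends to $\nu_\Lambda(x_0)$.

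(b) For the field (1.1), and for the field (1.2) with $d=2$, put respectively
$$n=4(2\pi)^{1/2}u\,\frac{(8u^2\log2)^{d-1}}{(d-1)!},\qquad n=2(2\pi)^{1/2}x_0^3\,m^{3/2}\Delta^{1/2}(1-\Delta)^{3/2}.$$
Suppose $d$ is fixed, $u\to\infty$ and $N/n\to K\in(0,\infty)$. The supremum of the fraction retained, over all sets of at most $N$ points, tends to
$$f_d(K)=\sup\Big\{\int H_d(\kappa(z))\varphi(z)\,dz:\ \kappa\ge0,\ \int\kappa(z)\,dz\le(2\pi)^{1/2}K\Big\}.$$

Since $H$ is multiplicative over products of independent designs, part (a) and Theorem 2 of [13] show that $\nu_{\mathbb Z^d}=\nu^d$.

Let $\gamma$ be Euler's constant, let $\psi=\Gamma'/\Gamma$, and define
$$\nu_*(x)=\min_{0<s\le1}\frac{(2s^2/x^2)^s}{\Gamma(1+s)},\qquad\rho_*=2^{1/2}e^{-1-\gamma/2}=0.3898\ldots.$$

**Theorem 2.** (a) For all $d\ge1$ and $x>0$,
$$\bar\nu_d(x)\le\nu_*^d(x)\qquad\text{and}\qquad f_d(x^{-2d})\le\nu_*^d(x).$$
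Moreover $\nu_*(x)\le\exp(-\rho_*x)$ for $x\le2/\rho_*$.

(b) For $d\ge2$ the staggered grid $\Lambda=\{(i+j/2,\,j):i,j\in\mathbb Z\}\times\mathbb Z^{d-2}$ satisfies $\nu_\Lambda(x)>\nu^d(x)$ for every $x>0$.

In particular $\nu<\nu_*$. Our main result shows that $\nu_*$ is the correct base, and that in high dimensions no design improves on independent random points by even a constant factor. Let $x_c=(2e^{1+\gamma})^{1/2}=3.11\ldots$.

**Theorem 3.** Let $x$ be fixed and $d\to\infty$.

(a) For $0<x<x_c$, let $s\in(0,1)$ solve $\log(2s^2/x^2)+2=\psi(1+s)$, and put
$$v=\frac{2-s[4-\pi^2/3+2\psi'(1+s)]}{1-s},\qquad C=\frac{\Gamma(1-s)}{(2\pi v)^{s/2}}\Big[\frac{v}{2-s\psi'(1+s)}\Big]^{1/2}.\tag{1.3}$$
Then
$$\bar\nu_d(x)\sim\nu_\Pi(x)\sim C\,d^{-s/2}\nu_*^d(x),\qquad f_d(x^{-2d})\sim(1-s)^{(1-s)/2}\,\bar\nu_d(x).$$

(b) For $x>x_c$, $\bar\nu_d(x)\sim\nu_\Pi(x)\sim(2/x^2)^d$. For $x=x_c$ both are asymptotic to $\frac12(2/x^2)^d$.

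The quantity $(2/x^2)^d$ is the Bonferroni bound. Thus $x_c$ is the threshold beyond which the points can be placed so that their exceedances are asymptotically disjoint.

For small $x$ the relevant constant is
$$\rho_\Lambda=E\inf_{t\in\Lambda}\sum_i|\beta_i(t_i)|.$$

**Theorem 4.** Let $\Lambda$ be a design of unit intensity.

(a) If $\Lambda$ is periodic or Poisson, then $\nu_\Lambda(x)=\exp[-\rho_\Lambda x+o(x)]$ as $x\to0$. In particular $\rho_{\mathbb Z^d}=d\rho$.

(b) For every $d\ge1$,
$$\rho_\Lambda\ge\frac{\rho_\Pi}{\Gamma(2+\frac1{2d})}\ge\frac{2d}{2d+1}\,\frac{[(2d)!]^{1/(2d)}}{(2e^\gamma)^{1/2}},$$
and $\rho_\Pi/d\to\rho_*$ as $d\to\infty$.

(c) If $d=2$, then $\rho_\Lambda>0.938$, while $\rho_\Pi<1.136<2\rho$.

In one dimension $\rho_\Pi=2^{-1/2}>\rho$ (cf. [4]). The comparison between random points and the grid therefore reverses already in two dimensions.

**Corollary.** Let $K_d(q)=\inf\{K:f_d(K)\ge q\}$. If $e^{-2d}<q<1$, then
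$$K_d(q)^{1/(2d)}\ge d\rho_*/\log(1/q).$$
For fixed $q\in(0,1)$ the two sides are asymptotically equal as $d\to\infty$.

We do not determine the best design for $d=2$. Throughout, the points are chosen before the field is seen, and the limit in $u$ is taken first. For (1.2) the cost we count is the number of intervals examined, whose endpoints need not be integers.

Pickands' method [15] has been applied to discretely indexed fields in [13], [17] and [18], among other places. As far as we know, that work concerns rectangular grids and does not optimize over the indexing set. The Bessel process description of the sampling error in one dimension is due to Asmussen, Glynn and Pitman [2] for the grid, and to Calvin and Glynn [4] for random points.

Several of our ideas come from information theory. The power mean bound behind Theorem 2(a) is Arimoto's [1]. For memoryless channels its exponent is sharp [8], and a refinement by a power of the block length is given in [7]. The first inequality of Theorem 4(b) follows Zador's comparison of optimal and random quantizers [20]. For smooth fields in high dimensions, an advantage of random points over the usual lattices was observed in [14]. The step that yields the exact constant in Theorem 3 for all designs is a correlation inequality, applied after almost all of the field has been revealed (Lemma 4.4).

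Theorems 1–4 are proved in Sections 2–5, and the Corollary at the end of Section 5. Section 6 gives some numerical values.

## 2. Proof of Theorem 1.

We use Pickands' division into blocks. No new double sum estimate is needed, because the overlap between blocks for any indexing set is at most the overlap for the continuous field.

Let $Y(t)=\sum Y_i(t_i)$, where the $Y_i(r)+|r|/2$ are independent two sided standard Brownian motions. We use the following result of [11]; see also Corollary 1 and Section 2.4.3 of [10]. If $F\ge0$ is a measurable functional with $F(f+c)=e^cF(f)$ for all constants $c$, then
$$EF(Y_1)=\tfrac12\int EF(-R_1(\cdot-a))\,da.\tag{2.1}$$
In those papers each side of $R_1$ appears as Brownian motion with drift $1/2$ conditioned to stay positive. This agrees with our definition by [16].

Applying (2.1) to one coordinate at a time gives, for bounded $L\subset\mathbb R^d$,
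$$S(L):=2^dE\sup_{t\in L}e^{Y(t)}=\int E\sup_{t\in L}e^{-R(t-a)}\,da,\tag{2.2}$$
with $S(\emptyset)=0$. Thus $S$ is translation invariant. Let $Q=[0,T)^d$. The classical relation $E\sup_{[0,T]}e^{Y_1}\sim T/2$ shows that $S(Q)=T^d(1+\epsilon_T)$, where $\epsilon_T\to0$ as $T\to\infty$.

**Lemma 2.1.** (i) $H_d$ is nondecreasing and concave, and $H_d(\kappa)\le\min(1,2^d\kappa)$.

(ii) For every design, $ES(\Lambda\cap Q)\ge T^dH(\Lambda)$.

(iii) For finite $L\subset Q$, $\ 0\le T^{-d}S(L)-H(L+T\mathbb Z^d)\le\epsilon_T$.

**Proof.** A mixture of designs is a design, and $\int Ee^{-R(t)}dt=S(\{0\})=2^d$. This gives (i).

By stationarity,
$$ES(\Lambda\cap Q)=E\int\sup_{t\in\Lambda\cap(Q-a)}e^{-R(t)}\,da.$$
Each point of $\Lambda$ lies in $Q-a$ for a set of $a$ of volume $T^d$, which gives (ii).

Finally,
$$T^dH(L+T\mathbb Z^d)=\int_QE\sup_{t\in L+T\mathbb Z^d}e^{-R(t-a)}\,da.$$
Bounding the supremum by a sum over the translates of $L$ shows that this is at most $S(L)$. It is at least the part of (2.2) with $a\in Q$, and the remaining part is at most $S(Q)-T^d$. ∎

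We now rescale the fields. For (1.1) let $D=[0,\infty)^d$ and
$$X(t)=W\big(e^{-t_1/(8u^2)},\dots,e^{-t_d/(8u^2)}\big),\qquad\omega(t)=e^{-\sum t_i/(8u^2)},\qquad z(t)=\frac{\sum t_i-8u^2\log2}{4u}.$$
For (1.2) let $D=\{0\le t_1<t_2\le mx_0^2\}$ and
$$X(t)=W_\xi(t_2/x_0^2)-W_\xi(t_1/x_0^2),\qquad\omega(t)=\frac{t_2-t_1}{mx_0^2},\qquad z(t)=\frac{x_0m^{1/2}(\omega-\Delta)}{2[\Delta(1-\Delta)]^{1/2}}.$$

Let $\mu(t)$ and $\sigma^2(t)$ be the mean and variance of $X(t)$, and put $b=(u-\mu)/\sigma$ and $\theta=b/\sigma$. In the two cases,
$$b^2=\frac{u^2}{\omega(1-\omega)}\qquad\text{and}\qquad b^2=m\Big[\frac{\zeta^2}{\omega}+\frac{(\zeta-\xi_0)^2}{1-\omega}-\xi_0^2\Big].$$
The minimum $b_0^2$ occurs at $\omega_0=1/2$ and $\omega_0=\Delta$, where $\theta=4u$ and $\theta=x_0$ respectively. With $p=1-\Phi(b_0)$, both (1.1) and (1.2) read
$$P_u:=P\{\sup_DX>u\}\sim2^{-d}np.\tag{2.3}$$

Fix a small $\delta>0$ and let $D_\delta=\{t\in D:|\omega-\omega_0|\le\delta\}$. The *blocks* are the translates of $Q$ by $T\mathbb Z^d$, and $z_B$ is the value of $z$ at the lower corner of the block $B$. For fixed $T$, direct calculation gives three facts.

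(A) For bounded $z$, $b^2=b_0^2+z^2+o(1)$. On $D_\delta$, $b^2\ge b_0^2+cz^2$ for some $c>0$.

(B) The volume of $\{t\in D:z_1<z<z_2\}$ is asymptotic to $(2\pi)^{-1/2}n(z_2-z_1)$. Only $o(n)$ of the blocks meeting this set are not contained in $D$. Uniformly in $j$, at most $O(n)$ blocks meet $\{t\in D_\delta:j\le z\le j+1\}$.

(C) Let $a,t,t'\in D_\delta$ lie in one block, and let $\theta=\theta(a)$. For bounded $z$,
$$\theta^2\operatorname{Var}[X(t)-X(t')]=(1+o(1))\|t-t'\|_1,$$
$$\theta[\mu(t)-\mu(a)]+\tfrac12\theta^2[\sigma^2(t)-\sigma^2(a)]=o(1).$$
Throughout $D_\delta$ the first expression is $O(\|t-t'\|_1)$, and each term of the second is $O(1)$. For (1.2) the second relation rests on the identity $\xi_0+\frac12x_0(1-2\Delta)=0$.

Let $\mathcal B_M$ be the family of blocks $B\subset D$ with $|z_B|\le M$.

**Lemma 2.2.** Fix $T$ and $M$. Uniformly in $B\in\mathcal B_M$ and $L\subset B$,
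$$P\{\sup_LX>u\}=2^{-d}p\,e^{-z_B^2/2}[S(L)+o(1)].$$
The probability that $X$ exceeds $u$ outside these blocks, divided by $P_u$, tends to $0$ as $u\to\infty$ and then $M\to\infty$.

**Proof.** For a block $B$ meeting $D_\delta$, choose $a\in B\cap D_\delta$, taking the lower corner if $B\in\mathcal B_M$. Evaluate $b$ and $\theta$ at $a$, and put $y=\theta[u-X(a)]$. Regression on $X(a)$ gives
$$\theta[X(t)-u]=\tilde Y(t)-y[1+\epsilon(t)],$$
where $\tilde Y$ is Gaussian and independent of $y$, $\tilde Y(a)=0$, and
$$\epsilon(t)=\frac{\sigma^2(t)-\sigma^2(a)-\operatorname{Var}[X(t)-X(a)]}{2\sigma^2(a)}=O(b^{-2}).$$
The mean of $\tilde Y(t)$ is $\theta[\mu(t)-\mu(a)]+b^2\epsilon(t)$. Its increments have variance $\theta^2\operatorname{Var}[X(t)-X(t')]-b^2[\epsilon(t)-\epsilon(t')]^2$. For $L\subset B\cap D_\delta$,
$$P\{\sup_LX>u\}=b^{-1}\varphi(b)\,E\int_{-\infty}^{\sup_L\tilde Y/(1+\epsilon)}\exp[y-y^2/(2b^2)]\,dy.\tag{2.4}$$

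By (C) and the inequalities of Dudley and Borell, $\sup|\tilde Y|$ has uniformly Gaussian tails. Along any sequence of blocks in $\mathcal B_M$, $\tilde Y(a+\cdot)$ converges in law to $Y$ in the uniform norm. By Skorokhod's representation, the expectation in (2.4) is then $2^{-d}S(L)+o(1)$, uniformly in $L$. With (A) this proves the first assertion.

For all blocks, (2.4) is $O(p\exp[-cz(a)^2/2])$. Summation by means of (B) disposes of the rest of $D_\delta$. Finally, $X>u$ if and only if $b_0(X-\mu)/(u-\mu)>b_0$. After a change of parameter this is a fixed, continuous, centered Gaussian field on a compact set. Off $D_\delta$ its variance $b_0^2/b^2$ is bounded away from $1$, so Borell's inequality gives a probability $o(p)$. ∎

**Lemma 2.3.** Uniformly in $L\subset D$, the difference between $P\{\sup_LX>u\}/P_u$ and
$$n^{-1}\sum_{B\in\mathcal B_M}e^{-z_B^2/2}S(L\cap B)\tag{2.5}$$
tends to $0$ as $u$, $M$ and $T$ tend to infinity, in that order.

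**Proof.** Let $Z_L$ be the number of $B\in\mathcal B_M$ with $\sup_{L\cap B}X>u$. Since $Z_L\le Z_D$,
$$0\le EZ_L-P\{Z_L\ge1\}=E(Z_L-1)^+\le EZ_D-P\{Z_D\ge1\}.$$
By Lemma 2.2 and (2.3), $EZ_L/P_u$ differs from (2.5) by $o(1)$. In particular $EZ_D/P_u\to(1+\epsilon_T)\int_{-M}^M\varphi$. The second assertion of Lemma 2.2 allows us to replace $P\{Z_D\ge1\}$ by $P_u$, and $P\{Z_L\ge1\}$ by $P\{\sup_LX>u\}$. ∎

**Proof of Theorem 1.** In (a) the rescaled set is $x_0^2\Lambda$. Let $T$ run through multiples of its period, and use Lemmas 2.3 and 2.1(iii) with (B).

For (b), let $|L|\le N$. By Lemma 2.1(iii),
$$S(L\cap B)\le T^d\big[H_d(T^{-d}|L\cap B|)+\epsilon_T\big].$$
Divide $[-M,M]$ into short intervals. On each, let $\kappa$ be the number of points of $L$ per unit volume in the blocks whose $z_B$ lies in that interval. By (B), $\int\kappa\le(2\pi)^{1/2}K+o(1)$. By concavity, (2.5) exceeds $\int H_d(\kappa)\varphi$ by an amount that can be made arbitrarily small. Since $f_d$ is concave, hence continuous on $(0,\infty)$, this proves the upper bound.

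Conversely, $H_d$ is Lipschitz by Lemma 2.1(i). In the definition of $f_d$ it therefore suffices to consider step functions of compact support with $\int\kappa<(2\pi)^{1/2}K$. Fill the blocks independently, using in $B$ a nearly optimal design of intensity at most $\kappa(z_B)$. Apply Lemma 2.1(ii) and the law of large numbers. With probability tending to one, at most $N$ points are used, and (2.5) is at least $\int H_d(\kappa)\varphi$ less an arbitrarily small amount. ∎

## 3. Proof of Theorem 2.

The bound replaces a maximum by a power mean whose expectation can be found exactly. Put
$$A_i=A_i(s)=\int e^{-R_i(r)/s}\,dr,\qquad A=A_1,\qquad g(s)=\frac{(2s^2)^s}{\Gamma(1+s)}.$$

**Lemma 3.1.** For $0<s\le1$ and $\operatorname{Re}\lambda<1$,
$$E\Big[A^{s-1}\int e^{-R_1(r)/s}\big(Ae^{R_1(r)/s}\big)^\lambda dr\Big]=g(s)\,(2s^2)^\lambda\,\frac{\Gamma(1+s-\lambda)\,\Gamma(1-\lambda)^2}{\Gamma(1+s)\,\Gamma(2-2\lambda)}.\tag{3.1}$$
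In particular $EA^s=g(s)$.

**Proof.** By analytic continuation it suffices to take $\lambda$ real. Let $I(f)=\int e^{f/s}$, and apply (2.1) to
$$F(f)=e^{(1-\lambda)f(0)/s}I(f)^{s-1+\lambda}.$$
This shows that the left side of (3.1) equals $2EI(Y_1)^{s-1+\lambda}$.

Dufresne's identity [9] states that $\int_0^\infty e^{Y_1(r)/s}dr$ has the law of $2s^2/G$, where $G$ is a standard gamma variable of shape $s$. Hence $I(Y_1)$ has the law of
$$2s^2\Big(\frac1G+\frac1{G'}\Big)=\frac{2s^2}{(G+G')U(1-U)}.$$
Here $G'$ is an independent copy of $G$, and $U=G/(G+G')$ is a beta$(s,s)$ variable independent of $G+G'$. Therefore, for $q>-s$,
$$EI(Y_1)^{-q}=(2s^2)^{-q}\,\frac{\Gamma(2s+q)\,\Gamma(s+q)^2}{\Gamma(s)^2\,\Gamma(2s+2q)}.$$
Take $q=1-s-\lambda$. ∎

**Proof of Theorem 2.** (a) Let $\Lambda$ have intensity at most $\kappa$. Jensen's inequality, applied conditionally on $R$, gives
$$H(\Lambda)\le E\Big[\sum_{t\in\Lambda}e^{-R(t)/s}\Big]^s\le E\big(\kappa A_1\cdots A_d\big)^s=\kappa^sg(s)^d.$$
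By Hölder's inequality,
$$\sup\Big\{\int\kappa^s\varphi:\int\kappa\le(2\pi)^{1/2}K\Big\}=K^s(1-s)^{(1-s)/2}\le K^s.\tag{3.2}$$
Minimizing over $s$ gives both bounds. Convexity of $\log\Gamma$ gives $\Gamma(1+s)\ge e^{-\gamma s}$, and the choice $s=\rho_*x/2$ then gives $\nu_*(x)\le e^{-\rho_*x}$.

(b) We may take $d=2$. Consider the scaled and translated set $x^2\Lambda$. Let $M_0$ and $M_1$ be the minima of $R_1$ over the abscissas of the even and of the odd rows. Let $N_0$ and $N_1$ be the minima of $R_2$ over the corresponding ordinates. If $j$ minimizes $N_j$, then
$$\inf_{x^2\Lambda}R=\min(M_0+N_0,\,M_1+N_1)\le M_j+N_j.$$
The variables $M_0$ and $M_1$ have the same law, and the pair is independent of $(N_0,N_1)$. So the right side has the law of the minimum for the square grid.

It remains to see that the inequality is sometimes strict. In either coordinate, the two sampling points adjacent to the origin have opposite parities. By the Markov property and transience, with positive probability $R_i$ is near any prescribed positive values at these two points and is larger at all the others. Hence $0<N_1-N_0<M_0-M_1$ with positive probability. ∎

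## 4. Proof of Theorem 3.

We first evaluate the Poisson design by a change of measure and a conditional local limit theorem. We then show that no other design does better.

Put $h=x^2$, and let $s$ be the minimizer in the definition of $\nu_*(x)$, so that $\nu_*(x)=g(s)h^{-s}$. We have
$$(\log g)'(s)=\log(2s^2)+2-\psi(1+s),\qquad(\log g)''(s)=2/s-\psi'(1+s)>0,$$
and $(\log g)'(1)=\log x_c^2$. Thus $s=1$ for $x\ge x_c$, and for $x<x_c$ it is the root specified in the theorem.

Let $\tilde P$ be the measure under which the paths $R_i$ are independent, each with density $A_i^s/g(s)$ relative to its original law. Let $\mathcal R$ be the $\sigma$-field of the paths. Given $\mathcal R$, choose independent $\tau_i$ with densities $e^{-R_i/s}/A_i$, and put
$$J_i=\log(A_i/h)+R_i(\tau_i)/s,\qquad\Sigma_l=J_1+\dots+J_l.$$
Under $\tilde P$ the $J_i$ are independent and identically distributed. The moment generating function of $J_1+\log h$ is (3.1) divided by $g(s)$. Hence
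$$\tilde EJ_1=(\log g)'(s)-\log h,\qquad\widetilde{\operatorname{Var}}\,J_1=\psi'(1+s)+4-\pi^2/3.\tag{4.1}$$

Let $V_l(y)$ be the volume of $\{t\in\mathbb R^l:\sum_{i\le l}R_i(t_i)\le y\}$, and let $L_l=\sum_{i\le l}\log(A_i/h)$. The definitions give
$$h^{-l}V_l(y)=\tilde E\big[e^{\Sigma_l};\ \Sigma_l\le L_l+y/s\mid\mathcal R\big],\qquad e^{sL_l}\,dP=\nu_*^l(x)\,d\tilde P,\tag{4.2}$$
where the second identity refers to the first $l$ paths.

In Lemmas 4.1–4.4 we suppose that $x<x_c$, so that $\tilde EJ_1=0$.

**Lemma 4.1.** Let $v=\tilde E\,\widetilde{\operatorname{Var}}(J_1\mid\mathcal R)$ and $w=\widetilde{\operatorname{Var}}\,\tilde E(J_1\mid\mathcal R)$. Then $v$ is positive and is given by (1.3), and
$$v+sw=2-s\psi'(1+s).$$

**Proof.** The conditional law of $J_1$ has a half line as its support, so $v>0$. The first two derivatives of $s\log A(s)$ are $\tilde E(J_1\mid\mathcal R)+\log h$ and $s^{-1}\widetilde{\operatorname{Var}}(J_1\mid\mathcal R)$. Differentiating $g(s)=E\exp[s\log A(s)]$ twice therefore gives $(\log g)''=w+v/s$. Since $v+w$ is the variance in (4.1), we can solve for $v$.

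To justify the differentiation, note that $A(s)$ increases with $s$ and that $\int R_1^je^{-R_1/s}$ is at most a constant multiple of $A(2)$. It thus suffices that each $A(s)$, $s>0$, have moments of all orders, positive and negative. The positive moments are finite by Minkowski's inequality, because every $L^q$ norm of $e^{-R_1(r)/s}$, $q<\infty$, decays exponentially in $|r|$. The negative moments are finite because $A(s)\ge\exp(-\max_{[0,1]}R_1/s)$. ∎

Put
$$U_l(z)=\tilde E\big[e^{\Sigma_l};\ \Sigma_l\le z+\tfrac12\log l\mid\mathcal R\big],$$
$$M_l=l^{-1/2}\tilde E(\Sigma_l\mid\mathcal R),\qquad\Theta_l=(2\pi v)^{-1/2}e^{-M_l^2/(2v)}.$$

**Lemma 4.2.** There is a constant $C_1$ such that $\tilde EU_l(z)\le C_1e^z$ for all $l$ and $z$. For each $z$, $\tilde E|U_l(z)-e^z\Theta_l|\to0$.

**Proof.** By (3.1) and Stirling's formula, the characteristic function of $J_1$ is integrable. Hence $\Sigma_l$ has a density bounded by $C_1l^{-1/2}$, which gives the first assertion.

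We claim that for $\chi\in L^1(\mathbb R)$ and $z_l=o(l^{1/2})$,
$$l^{1/2}\tilde E[\chi(\Sigma_l-z_l)\mid\mathcal R]-\Theta_l\int\chi\ \to\ 0\quad\text{in }L^1(\tilde P).\tag{4.3}$$
The second assertion is the case $\chi(y)=e^y1_{\{y\le0\}}$, $z_l=z+\frac12\log l$.

Both terms of (4.3) have norm $O(\|\chi\|_1)$, so we may assume that the Fourier transform $\hat\chi$ has compact support. The first term is then
$$\frac1{2\pi}\int\hat\chi(\lambda l^{-1/2})\exp[i\lambda(M_l-z_ll^{-1/2})]\,\Psi_l(\lambda)\,d\lambda,$$
where $\Psi_l$ is the conditional characteristic function of $l^{-1/2}\Sigma_l-M_l$.

Let $\alpha$ be the characteristic function of the difference of two conditionally independent copies of $J_1$. By the central limit theorem,
$$\tilde E\Psi_l(\lambda)\to e^{-v\lambda^2/2},\qquad\tilde E|\Psi_l(\lambda)|^2=\alpha(\lambda l^{-1/2})^l\to e^{-v\lambda^2}.$$
Thus $\Psi_l(\lambda)\to e^{-v\lambda^2/2}$ in $L^2(\tilde P)$. The conditional law of $J_1$ is nonlattice, so $0\le\alpha<1$ away from $0$. Hence $\alpha(\lambda)\le e^{-c\lambda^2}$ on the support of $\hat\chi$ for some $c>0$. Dominated convergence gives (4.3). ∎

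For a measure $\mu$ on $[0,\infty)$ with $\hat\mu=\int e^{-r/s}\mu(dr)<\infty$, define
$$I_l(\mu)=\int e^{-y}E\Big[1-\exp\Big\{-h^{-l}\int V_l(y-r)\,\mu(dr)\Big\}\Big]dy.$$
Let $c_l=Cl^{-s/2}\nu_*^l(x)$, with $C$ as in (1.3).

**Lemma 4.3.** As $l\to\infty$, $I_l(\mu)/c_l\to\hat\mu^s$. Also $I_l(\mu)/c_l\le C_2\hat\mu^s$, where $C_2$ does not depend on $l$ or $\mu$.

**Proof.** Substitute $y=s(z+\frac12\log l-L_l)$ inside the expectation. By (4.2),
$$I_l(\mu)=l^{-s/2}\nu_*^l(x)\int se^{-sz}\,\tilde E\Big[1-\exp\Big\{-\int U_l(z-r/s)\,\mu(dr)\Big\}\Big]dz.$$
By Lemma 4.2 the expectation is at most $\min(1,C_1\hat\mu e^z)$. Since $0<s<1$, this gives the bound and a dominating function.

The same lemma shows that the inner integral differs from $\hat\mu e^z\Theta_l$ by $o(1)$ in $L^1(\tilde P)$. Also $M_l$ converges in law to $N(0,w)$. Let $\Theta$ be the corresponding limit of $\Theta_l$. The outer integral tends to
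$$\Gamma(1-s)\,\hat\mu^sE\Theta^s=\Gamma(1-s)\,\hat\mu^s(2\pi v)^{-s/2}(1+sw/v)^{-1/2},$$
which equals $C\hat\mu^s$ by Lemma 4.1. ∎

The next lemma reveals nearly all of a path. The randomness that remains affects the individual values $R_1(r)$ much more than it affects the integral $A$.

**Lemma 4.4.** Given $\epsilon>0$, there are an integer $k$ and a $\sigma$-field $\mathcal G\subset\sigma(R_1)$ with the following properties. Given $\mathcal G$, all the values $R_1(r)$ are nondecreasing functions of one real random variable. Moreover, the variables
$$\bar A=E(A\mid\mathcal G),\qquad\underline A=\int\big[E(e^{-R_1(r)/(2s)}\mid\mathcal G)\big]^2dr$$
satisfy
$$[E\bar A^s/g(s)]^k<1+\epsilon,\qquad[E\underline A^s/g(s)]^k<\epsilon.$$

**Proof.** For $0<\delta<1$, let $\phi$ be the tent function of height $1$ on $[1,1+\delta]$. Let $\eta$ be the fractional part of the midpoint displacement
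$$R_1(1+\delta/2)-\tfrac12[R_1(1)+R_1(1+\delta)].$$
Put $R^\circ=R_1-\eta\phi$, so that $R_1-1\le R^\circ\le R_1$. For a large $M$, not depending on $\delta$, the event
$$\mathcal E=\Big\{\max_{[0,2]}R^\circ\le M,\ \int e^{-R^\circ/s}\le M\Big\}$$
has positive probability. Let $\mathcal G$ be generated by $R^\circ$ and $\eta1_{\mathcal E^c}$. The first property holds because $R_1=R^\circ+\eta\phi$.

Put $\sigma^2=\operatorname{Var}(\eta\mid\mathcal G)$. Given $R_1$ outside $(1,1+\delta)$, the path inside is a Brownian bridge conditioned to stay positive. Its law is absolutely continuous with respect to that of the unconditioned bridge. For the latter, the midpoint displacement is normal and independent of the other Schauder coefficients. Hence $\eta$ has a conditional density given $R^\circ$, and $\sigma^2>0$ almost surely on $\mathcal E$.

Off $\mathcal E$ we have $\sigma^2=0$ and $A=\bar A=\underline A$. In what follows, $c,c',c''$ are positive constants depending only on $s$ and $M$.

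On $\mathcal E$, regard $A$ as a function of $\eta\in[0,1]$. It takes values in $[e^{-M/s},M]$ and has Lipschitz constant at most $s^{-1}e^{1/s}\delta$. By Taylor's formula,
$$\bar A^s-E(A^s\mid\mathcal G)\le c\,\delta^2\sigma^2.$$

On the other hand, $\phi(r)\ge\frac12$ on an interval of length $\delta/2$. For such $r$, on $\mathcal E$, the derivative of $e^{-R_1(r)/(2s)}$ with respect to $\eta$ is at most $-(4s)^{-1}e^{-(M+1)/(2s)}$. Hence
$$\bar A-\underline A=\int\operatorname{Var}(e^{-R_1(r)/(2s)}\mid\mathcal G)\,dr\ge c'\delta\sigma^2.$$
Since $\bar A\le M$ on $\mathcal E$, it follows that $\bar A^s-\underline A^s\ge c''\delta\sigma^2$.

Taking expectations,
$$E\bar A^s\le g(s)+c\,\delta^2E\sigma^2,\qquad E\underline A^s\le g(s)-(c''\delta-c\,\delta^2)E\sigma^2,$$
where $0<E\sigma^2\le1$. Take $k=\lceil\delta^{-3/2}/E\sigma^2\rceil$ with $\delta$ sufficiently small. ∎

**Proof of Theorem 3.** (a) For any design,
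$$H(\Lambda)=\int e^{-y}P\{R(t)\le y\text{ for some }t\in\Lambda\}\,dy.\tag{4.4}$$
Fix $a>0$. For the Poisson process of intensity $ah^{-d}$, (4.4) equals $I_d(\mu)$, where $\mu$ is the mass $a$ at $0$. By Lemma 4.3 it is asymptotic to $a^sc_d$.

Now let $\Lambda$ be any design of intensity at most $ah^{-d}$. Take $k$ from Lemma 4.4 and put $l=d-k$. Let $\mathcal H$ be generated by the copies $\mathcal G_1,\dots,\mathcal G_k$ of $\mathcal G$ and by the whole paths $R_{k+1},\dots,R_d$. Put
$$p(t)=P\{R(t)\le y\mid\mathcal H\}.$$

Given $\mathcal H$ and $\Lambda$, the events $\{R(t)>y\}$ are increasing in $k$ independent real variables. By Harris' inequality [12], their intersection over $t\in\Lambda$ has conditional probability at least $\prod_\Lambda[1-p(t)]$. Also
$$e^{-\sum p}-\prod(1-p)\le\min\Big(1,\tfrac12\sum p^2\Big)\le2\big(1-e^{-\sum p^2}\big).$$
Average over $\Lambda$ and use Jensen's inequality. The probability in (4.4) is then at most
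$$E\Big[1-\exp\Big\{-ah^{-d}\!\int p(t)\,dt\Big\}\Big]+2E\Big[1-\exp\Big\{-ah^{-d}\!\int p^2(t)\,dt\Big\}\Big].$$

Let $R'(t')=\sum_{i\le k}R_i(t_i')$ for $t'\in\mathbb R^k$, and let $R''$ be a conditionally independent copy of $R'$ given $\mathcal H$. Define
$$\mu_1(dr)=\int P\{R'(t')\in dr\mid\mathcal H\}\,dt',\qquad\mu_2(dr)=\int P\{R'(t')\vee R''(t')\in dr\mid\mathcal H\}\,dt'.$$
These random measures are independent of the last $l$ paths and do not depend on $d$ or $\Lambda$. With $V_l$ formed from the last $l$ paths,
$$\int p^j(t)\,dt=\int V_l(y-r)\,\mu_j(dr)\qquad(j=1,2).$$
Consequently
$$H_d(ah^{-d})\le EI_l(ah^{-k}\mu_1)+2EI_l(ah^{-k}\mu_2).$$

We have $\hat\mu_1=\prod_{i\le k}\bar A_i$. Since a maximum is at least an average, $\hat\mu_2\le\prod_{i\le k}\underline A_i$. Also $c_d/c_l\to g(s)^kh^{-ks}$. Lemmas 4.3 and 4.4 and dominated convergence now give
$$\limsup_{d\to\infty}H_d(ah^{-d})/c_d\le a^s(1+3\epsilon).$$
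Since $\epsilon$ is arbitrary, $H_d(ah^{-d})/c_d\to a^s$ for every $a>0$. The case $a=1$ is the first assertion.

As functions of $a$, these ratios are nondecreasing and concave and vanish at $0$. Therefore
$$\sup_{a\ge0}\ (1+a)^{-1}\big|H_d(ah^{-d})/c_d-a^s\big|\to0.$$
The assertion about $f_d$ follows from (3.2) with $K=1$.

(b) Now $s=1$ and $\nu_*(x)=2/h$. Put $U(z)=\tilde E[e^{\Sigma_d};\Sigma_d\le z\mid\mathcal R]$, so that $U(z)\le e^z$. By (4.2), (4.4) and Markov's inequality,
$$\tilde E\int e^{-z}(1-e^{-U(z)})\,dz=\frac{\nu_\Pi(x)}{(2/h)^d}\le\frac{\bar\nu_d(x)}{(2/h)^d}\le\tilde E\int e^{-z}\min(1,U(z))\,dz.$$
For each real $M$,
$$\tilde E\int_{-\infty}^Me^{-z}U(z)\,dz=\tilde E(1-e^{\Sigma_d-M})^+.$$
By (4.1), $\tilde EJ_1=\log(x_c^2/x^2)$. So this quantity tends to $1$ if $x>x_c$ and to $\frac12$ if $x=x_c$.

In the upper bound the range $z>M$ contributes at most $e^{-M}$. In the lower bound $1-e^{-U}\ge(1-e^{-M})U$ for $z\le-M$. Let $M\to\infty$. ∎

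## 5. Proof of Theorem 4.

Let $R_i^x(r)=|\beta_i(r)+xr\mathbf e/2|$ and $R^x(t)=\sum R_i^x(t_i)$. By Brownian scaling, $R(x^2\,\cdot)$ has the law of $xR^x$. By Anderson's inequality and the Green function of Brownian motion in $\mathbb R^3$,
$$Ee^{-R^x(t)}\le Ee^{-R^0(t)},\qquad\int Ee^{-R^0(t)}\,dt=4^d.\tag{5.1}$$

Let $T_i(y)$ be the time that $|\beta_i|$ spends in $[0,y]$, and let $\ell_i$ be its derivative. By a theorem of Williams [19], applied to the two sides of the origin, $\ell_i$ is a squared Bessel process of dimension four started at $0$. In particular $\ell_i(y)/(2y)$ is a standard gamma variable of shape $2$, and
$$ET_i(y)=2y^2,\qquad Ee^{-\lambda T_i(y)}=\cosh^{-2}\big(y\sqrt{2\lambda}\big).\tag{5.2}$$

Put $G_i^x=\int e^{-R_i^x(r)}dr$.

**Lemma 5.1.** $E\log G_1^0=\log2+\gamma$.

**Proof.** The variable $A(s)$ has the law of $s^2G_1^s$. By Lemma 3.1,
$$E\big[(G_1^s)^s-1\big]/s=\big[2^s/\Gamma(1+s)-1\big]/s\to\log2+\gamma\qquad(s\to0).$$
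By (5.1) and dominated convergence, $G_1^s\to G_1^0$ in $L^1$. The variable under the expectation lies between $\log G_1^s$ and $G_1^s$, and $\log G_1^s\ge-\frac12-\max_{[0,1]}|\beta_1|$. It is therefore uniformly integrable. ∎

Let $V(y)$ be the volume of $\{t\in\mathbb R^d:R^0(t)\le y\}$. It has the law of $y^{2d}V(1)$. Put $b_d=EV(1)^{-1/(2d)}$.

**Lemma 5.2.** We have $b_d\ge[(2d)!]^{1/(2d)}(2e^\gamma)^{-1/2}$, and $b_d/d\to\rho_*$.

**Proof.** Observe that
$$\prod_{i\le d}G_i^0=\int_0^\infty e^{-y}V(y)\,dy=(2d)!\int_0^\infty\frac{y^{2d}e^{-y}}{(2d)!}\,\frac{V(y)}{y^{2d}}\,dy.$$
Concavity of the logarithm and Lemma 5.1 give $d(\log2+\gamma)\ge\log(2d)!+E\log V(1)$. Since $b_d\ge\exp[-E\log V(1)/(2d)]$, the inequality follows. Stirling's formula then gives $\liminf b_d/d\ge\rho_*$.

For the converse, given the paths, choose independent $\tau_i$ with densities $e^{-|\beta_i|}/G_i^0$. The convex function $\lambda\mapsto\log\int e^{-\lambda|\beta_1|}$ has expectation $E\log G_1^0-2\log\lambda$. Differentiating at $\lambda=1$, by monotone convergence, gives $E|\beta_1(\tau_1)|=2$.

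Fix $\epsilon>0$. By the law of large numbers, with probability tending to one,
$$\prod G_i^0\ge(2e^{\gamma-\epsilon})^d\qquad\text{and}\qquad P\{|R^0(\tau)-2d|\le\epsilon d\mid\beta_1,\dots,\beta_d\}\ge\tfrac12.$$
On this event, with $y=(2+\epsilon)d$,
$$V(y)\ge\tfrac12\big(2e^{\gamma+2-2\epsilon}\big)^d.$$

Always $V(y)\ge\prod T_i(2)$. So the second moment of $V(y)^{-1/(2d)}$ is at most $ET_1(2)^{-1}$, which is finite by (5.2). Since $b_d=yEV(y)^{-1/(2d)}$, we obtain
$$\limsup b_d/d\le(2+\epsilon)\big(2e^{\gamma+2-2\epsilon}\big)^{-1/2}.$$
Let $\epsilon\to0$. ∎

**Lemma 5.3.** $\Gamma(5/4)\,b_2<1.136$.

**Proof.** For $d=2$,
$$V(1)=T_1(\tfrac12)T_2(\tfrac12)+\int_{1/2}^1\big[\ell_1(y)T_2(1-y)+\ell_2(y)T_1(1-y)\big]dy.$$
The two terms have means $1/4$ and $5/12$. Thus $\frac32V(1)$ is a weighted average of products of two independent variables of mean one. Products of the form $(T/ET)(T'/ET')$ carry weight $3/8$, and those of the form $(\ell/E\ell)(T/ET)$ carry weight $5/8$. By convexity of $y^{-1/4}$,
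$$b_2\le(3/2)^{1/4}\alpha_1(3\alpha_1+5\alpha_2)/8,$$
where $\alpha_1=E(T/ET)^{-1/4}$ and $\alpha_2=E(\ell/E\ell)^{-1/4}$.

The gamma law gives $\alpha_2=2^{1/4}\Gamma(7/4)<1.09296$. By (5.2),
$$\alpha_1=\frac2{\Gamma(1/4)}\int_0^\infty\frac{z^{-1/2}\,dz}{\cosh^2z}=\frac{2^{5/2}\pi^{1/2}(1-2^{3/2})\,\zeta_R(-1/2)}{\Gamma(1/4)}<1.05118,$$
where $\zeta_R$ is Riemann's zeta function and $\zeta_R(-1/2)=-0.207886\ldots$. Since $\Gamma(5/4)(3/2)^{1/4}<1.00311$, the lemma follows. ∎

**Proof of Theorem 4.** (a) Let $D_x=\inf_\Lambda R^x$, so that $\nu_\Lambda(x)=Ee^{-xD_x}$. If $t^*$ is a point of $\Lambda$ nearest the origin, then $D_x\le R^0(t^*)+\|t^*\|_1$ for $0\le x\le1$. This bound is integrable when $\Lambda$ is periodic or Poisson.

By (5.1), the probability that $R^x(t)\le y$ for some $t\in\Lambda$ with $|t|>M$ is at most $e^y\int_{|t|>M}Ee^{-R^0(t)}dt$, uniformly in $x$. Only finitely many points have $|t|\le M$. Hence $D_x\to D_0$ in probability, and $[1-\nu_\Lambda(x)]/x\to ED_0=\rho_\Lambda$.

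(b) Given $R^0$, the expected number of points of $\Lambda$ in $\{R^0\le y\}$ is $V(y)$. Therefore
$$\rho_\Lambda\ge\int_0^\infty E[1-V(y)]^+dy=\frac{2d}{2d+1}\,b_d,\qquad\rho_\Pi=\int_0^\infty Ee^{-V(y)}dy=\Gamma\Big(1+\frac1{2d}\Big)b_d.$$
Now apply Lemma 5.2.

(c) For $d=2$ the lower bound in (b) is $\frac45\,24^{1/4}(2e^\gamma)^{-1/2}=0.9381\ldots$. The bound on $\rho_\Pi$ is Lemma 5.3. ∎

**Proof of the Corollary.** Since $\nu_*$ is nonincreasing, Theorem 2 gives
$$f_d(x^{-2d})\le\exp[-d\min(\rho_*x,2)].$$
This proves the inequality.

For the converse, fix $\epsilon>0$. By Theorem 4(b) there is a dimension $k$ in which $\rho_\Pi<k(\rho_*+\epsilon)$. Let $\Lambda$ be the product of $\lfloor d/k\rfloor$ Poisson processes in $\mathbb R^k$ and fewer than $k$ Poisson processes in $\mathbb R$, all independent and of unit intensity. Put $x=\log(1/q)/[d(\rho_*+\epsilon)]$. By Theorem 4(a), $\nu_\Lambda(x)$ tends to a limit larger than $q$.

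Take $\kappa(z)=x^{-2d}1_{\{|z|\le M\}}$, with $M$ large but fixed. For all large $d$ this gives $K_d(q)\le2M(2\pi)^{-1/2}x^{-2d}$. Take $2d$-th roots and let $\epsilon\to0$. ∎

## 6. Numerical Examples.

Table I compares the limiting fraction retained by the square grid with the bound of Theorem 2, for three of the cases in Table I of [13]. The values of $\nu$ come from the series of Chang and Peres [6]. The last column is an upper bound, and we do not claim that it is attained.

**Table I**

| $u$ | $m$ | $\xi/m$ | $x_0$ | Grid, $\nu^2(x_0)$ | Bound, $\nu_*^2(x_0)$ |
|---|---|---|---|---|---|
| 6 | 30 | 0 | 0.8 | .395 | .514 |
| 5 | 100 | −.5 | 1.2 | .250 | .355 |
| 4 | 20 | −.4 | 1.6 | .159 | .241 |

In each case at least four fifths of the limiting gap between Theorems 2 and 3 of [13] remains for every periodic set of density one.

For the two dimensional pinned sheet, $n\approx55.6u^3$. By the Corollary, any set retaining 90% of the probability in Theorem 1 of [13] must contain more than $1.6\times10^5u^3$ points when $u$ is large.

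In high dimensions, to obtain a fixed factor $q\in(0,1)$, the cubic grid needs a density $[(\rho/\rho_*)^2+o(1)]^d$ times that of the best design, where $(\rho/\rho_*)^2=2.23\ldots$.
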